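# Breakdown Points of the Group Lasso in Multivariate Linear Regression with Mismatched Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convenient way of fitting a linear model to wrongly linked data is to treat mismatched pairs as outliers. Slawski, Ben-David and Li do so with a group lasso and prove guarantees for a small, unspecified fraction of mismatches. We ask whether mismatches are really as harmful to this estimator as outliers. For Gaussian design, it is known to break down at a fraction $0.239$ of arbitrary outliers, whatever the number of responses. We compute its breakdown point against permutations chosen after seeing the data, for every coefficient matrix outside a critical window. If that matrix has $r$ equal non-zero singular values, the breakdown point jumps from $0.239$ to $1/2$ at $r\approx 2\log n/\log\log n$. It then rises along an explicit curve to $2-\sqrt2\approx0.586$ as $r/\log n\to\infty$. The estimator thus withstands an adversarially permuted majority of the data, which no guarantee for generic outliers can deliver. One-to-many matches are strictly more harmful: they cause breakdown at every fraction above $0.368$. For mismatches fixed in advance, the threshold is $2-\sqrt2$ already for a single response.

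## 1 Introduction

When predictors and responses come from different files, some of the $n$ pairs handed to the analyst may not belong together. Slawski, Ben-David and Li (2020), henceforth SBL, study this situation for $d$ predictors and $m$ responses, and allow one-to-many matches in addition to permutations. They estimate the regression coefficients by a group lasso that absorbs mismatches into a row-sparse contamination term, and then restore the correspondence by matching. In their analysis, additional responses greatly help the second stage, but they do not change the fraction of mismatches that the first stage can bear.

The first stage makes no distinction between a mismatch and an outlier. Yet a mismatched response cannot take an arbitrary value. It must be borrowed from another observation, and under a permutation each value can be borrowed only once. It is natural to ask whether the estimator benefits from these restrictions, and whether the step from permutations to one-to-many matches has a price. The question is most interesting when the mismatches depend on the data. This happens in the case study of SBL, where the permutation within each block is chosen to maximize the displacement of the responses.

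*Related Work.* Identifiability and statistical limits for regression with an unknown permutation are studied by Unnikrishnan et al. (2018), Pananjady et al. (2018) and Lufkin et al. (2024). Hsu et al. (2017) and Pananjady et al. (2017) give efficient algorithms for certain noiseless problems. The reduction to robust regression goes back to Slawski and Ben-David (2019). Zhang and Li (2023a) analyze a one-step estimator for a fixed permutation moving at most $c_0n$ rows, and Zhang and Li (2023b) predict its phase transition by message passing. Slawski et al. (2021) handle random mismatches by a non-convex pseudo-likelihood, to which the thresholds below do not apply.

The closest results concern arbitrary outliers in the responses. Dwork et al. (2007) show that $\ell_1$ regression with Gaussian design has the sharp breakdown point
$$\alpha_0:=\mathbf P\big(|g|>\sqrt{2\log2}\big)\approx0.239,\qquad g\sim N(0,1).$$
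Karmalkar and Price (2019) add stability under adversarial noise, in the form used below. Sum-of-norms minimization has the same uniform recovery condition as $\ell_1$ minimization (van den Berg and Friedlander, 2010; Foucart and Gribonval, 2010; Lai and Liu, 2011), so multiple responses leave $\alpha_0$ unchanged. Guarantees for mismatches that rest on such uniform conditions, as in SBL and Peng et al. (2022), cannot pass $\alpha_0$.

Larger fractions are known when the corrupted positions are random (up to $1/2$; Diakonikolas et al., 2021) or when the errors are independent of the design (up to $1$; Gao and Lafferty, 2020). Neither setting covers data-dependent mismatches. The second does not even cover random ones, because the error of a mismatched pair contains its own linear predictor.

*Contributions.* We determine the breakdown point of the group lasso against worst-case permutations in terms of two functionals of the singular values of the coefficient matrix. We are not aware of an earlier noise-stable guarantee for a convex estimator when most pairs are adversarially mismatched. We also separate permutations from one-to-many matches, and we find the exact threshold for mismatches fixed in advance. Table 1 summarizes the results.

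| Type of corruption | $r\le\frac{(2-\varepsilon)\log n}{\log\log n}$ | $\frac{(2+\varepsilon)\log n}{\log\log n}\le r\ll\log n$ | $r\gg\log n$ |
|---|---|---|---|
| Arbitrary outliers (known) | $0.239$ | $0.239$ | $0.239$ |
| Worst-case one-to-many matches | $0.239$ | $0.239$ | in $[0.239,\,0.368]$ |
| Worst-case permutations | $0.239$ | $1/2$ | $2-\sqrt2$ |
| Permutations fixed in advance | $2-\sqrt2$ | $2-\sqrt2$ | $2-\sqrt2$ |

Table 1: Breakdown points for $d=o(n)$ and $r$ equal non-zero singular values.

*Outline.* The setting and a deterministic criterion are given in §2, the results in §3, and open points in §4. Proofs are in the appendices.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\operatorname{srank}(B)=\|B\|_F^2/\|B\|_2^2$. The canonical basis is $\{e_l\}$, and $\log_+t=\max\{\log t,0\}$. For a tuple of indices $I$, the matrix $X_I$ consists of the corresponding rows of $X$. Limits refer to $n\to\infty$, and "w.h.p." means with probability tending to one. Constants $c,C>0$ do not depend on $n$.

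## 2 Problem statement and approach

### 2.1 Setup

We observe $x_1,\dots,x_n\in\mathbb R^d$ and
$$y_i=B^{*\top}x_{\theta(i)}+\sigma\epsilon_i\in\mathbb R^m,\qquad 1\le i\le n,\tag{1}$$
where $\theta$ maps $\{1,\dots,n\}$ to itself. The set of mismatches is $S=S(\theta)=\{i:\theta(i)\ne i\}$. Let $\mathcal P$ be the class of permutations and $\mathcal M$ the class of all such maps. Missing matches are not considered. With $X,Y,E$ denoting the matrices with rows $x_i^\top,y_i^\top,\epsilon_i^\top$, the estimator of SBL is
$$(\widehat B,\widehat\Xi)\in\operatorname*{argmin}_{B,\,\Xi}\ \frac1{2nm}\|Y-XB-\sqrt n\,\Xi\|_F^2+\lambda\sum_{i=1}^n\|\Xi_{i,:}\|.\tag{2}$$

*Assumptions.*

- The $x_i$ are i.i.d. $N(0,I_d)$, and $d<n$. All probabilities refer to $X$.
- The matrix $B^*\neq0$ is deterministic. It may depend on $n$, as may $d$ and $m$.
- The noise $E$ is arbitrary.

Noise and regularization enter only through
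$$\nu:=m\sqrt n\,\lambda+\frac\sigma n\sum_{i=1}^n\|\epsilon_i\|.$$
For given $X$ and $\theta$, consider the following two statements. Each is required to hold for all $E$, all $\sigma\geq0$ and $\lambda>0$, and every minimizer in (2):
$$\|\widehat B-B^*\|_F\le C\nu,\tag{3}$$
$$\|\widehat B-B^*\|_F\ge c\|B^*\|_2-\nu.\tag{4}$$

Let $\mathcal F\in\{\mathcal P,\mathcal M\}$ and $\alpha\in(0,1)$. The estimator is *stable at $\alpha$ over $\mathcal F$* if, for some $C$, w.h.p. (3) holds simultaneously for all $\theta\in\mathcal F$ with $|S|\le\alpha n$. It *breaks down at $\alpha$* if, for some $c$, w.h.p. (4) holds for some such $\theta$. We call $\alpha^*(\mathcal F)$ the *breakdown point* if the estimator is stable at every smaller $\alpha$ and breaks down at every larger one.

For Gaussian noise and the choice of $\lambda$ in SBL, we have $\nu\asymp\sigma(\sqrt m+\sqrt{\log n})$. Then (3) has the same order as their error bound for $|S|\asymp n$. Under (4), the error grows with the signal.

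### 2.2 Approach

Put $z_i=B^{*\top}x_i$ and $\phi_i=z_{\theta(i)}-z_i$. For $i\in S$, the direction $u_i=\phi_i/\|\phi_i\|$ is almost surely well defined. For $\Delta\in\mathbb R^{d\times m}$, let
$$\Gamma_\theta(\Delta)=\sum_{i\in S}\langle\Delta^\top x_i,u_i\rangle-\sum_{i\notin S}\|\Delta^\top x_i\|.$$
The first sum is the pull of the mismatched pairs in direction $\Delta$, and the second is the resistance of the correct pairs.

**Lemma 1.** *Suppose that $\|X\|_2\le3\sqrt n$.*

*(a) If $\Gamma_\theta(\Delta)\le-cn\|\Delta\|_F$ for all $\Delta$, then $\|\widehat B-B^*\|_F\le2\nu/c$.*

*(b) Suppose that $\Gamma_\theta(\Delta)\ge cn$ for some $\Delta$ with $\|\Delta\|_F=1$, and that $\|\phi_i\|\ge a$ for all but at most $(c/12)^2n$ indices $i\in S$. Then $\|\widehat B-B^*\|_F\ge c^2a/216-\nu$.*

With arbitrary outliers the $u_i$ are unconstrained, and the worst $\Delta$ has rank one. A permutation can imitate that attack only by exchanging points that differ essentially in one direction. Once the $z_i$ are well separated, low-rank directions are no longer usable. Along the remaining directions, $\|\Delta^\top x_i\|$ hardly depends on $i$, so the adversary gains nothing from choosing $S$. What remains is the choice of partners. This is worth $\log n$ nats per row and leads to a rate–distortion problem.

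## 3 Main results

Let $b_1\ge\dots\ge b_d\ge0$ be the singular values of $B^*$, padded with zeros. Define $\mu\in(0,b_1^2)$, $D$ and $\zeta_n$ by
$$\sum_l\log_+\frac{b_l^2}{\mu}=2\log n,\qquad D=\sum_l\min\{\mu,b_l^2\},\qquad\zeta_n=\frac D{b_1^2}.\tag{5}$$
This is reverse water-filling (Cover and Thomas, 2006, §10.3): $D$ is the distortion left after describing $z_i$ with $\log n$ nats. One may read $\zeta_n\le\operatorname{srank}(B^*)$ as the part of the stable rank that $n$ points cannot resolve. Further, let
$$\mathcal I(\rho)=-\frac12\sum_l\log(1-\rho_l^2),\qquad F(\rho)=\frac{\sum_lb_l^2(1+\rho_l)^2}{2\sum_lb_l^2(1+\rho_l)}=1-\frac{\sum_lb_l^2(1-\rho_l^2)}{2\sum_lb_l^2(1+\rho_l)},\tag{6}$$
and define $w_n\in[1/\sqrt2,1]$ by
$$w_n^2=\max\big\{F(\rho):\ \rho\in[0,1)^d,\ \mathcal I(\rho)\le\log n\big\}.\tag{7}$$

**Theorem 1.** *Suppose that $d=o(n)$.*

*(a) If $\zeta_n\to0$, then $\alpha^*(\mathcal P)=\alpha_0$.*

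*(b) If $\zeta_n\to\infty$ and $w_n\to w$, then*
$$\alpha^*(\mathcal P)=\frac1{1+w}\in\Big[\frac12,\ 2-\sqrt2\Big].$$
*Above this value, (4) holds with $\|B^*\|_F$ in place of $\|B^*\|_2$.*

Both functionals are explicit when the spectrum is flat.

**Corollary 1.** *Suppose that $d=o(n)$ and that $B^*$ has $r$ non-zero singular values, all equal. Fix $\varepsilon\in(0,2)$. If $r\le(2-\varepsilon)\log n/\log\log n$, then $\alpha^*(\mathcal P)=\alpha_0$. If $r\ge(2+\varepsilon)\log n/\log\log n$ and $r/\log n\to\kappa\in[0,\infty]$, then*
$$\alpha^*(\mathcal P)=\left(1+\sqrt{\frac{1+\sqrt{1-e^{-2/\kappa}}}2}\right)^{-1}.$$

For $\kappa=0,\,2,\,10,\,100,\,\infty$, this gives $0.5,\ 0.514,\ 0.542,\ 0.570,\ 0.586$. We add three comments.

i) No estimator tolerates a fraction $1/2$ of arbitrary outliers, since half of the data could follow a second linear model. For $w<1$, Theorem 1 passes this barrier without any change to (2).

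ii) Suppose that the leading $p=\lceil\log^2n\rceil$ singular values carry a vanishing share of $\|B^*\|_F^2=1$. Every $\rho$ in (7) has $\sum_l\rho_l^2\le2\log n$, and hence
$$\sum_lb_l^2\rho_l^2\le\sum_{l\le p}b_l^2+\frac{2\log n}p\to0.$$
This gives $w=1/\sqrt2$. Applied to $\rho_l^2=(1-\mu/b_l^2)_+$, it also gives $D\to1$ and $\zeta_n\to\infty$. The value $2-\sqrt2$ can therefore be attained with a stable rank that diverges arbitrarily slowly.

iii) The simulations in SBL use $b_l\propto l^{-\beta}$. Let $n^c\le d=o(n)$. By ii), the breakdown point is $2-\sqrt2$ for $0\le\beta\le1/2$. For $\beta>1/2$ we have $\mu/b_1^2\to0$, so $\zeta_n\to0$ by dominated convergence, and the breakdown point drops to $\alpha_0$.

On the plateau at $1/2$, no other method can do better against arbitrary noise.

**Proposition 1.** *Suppose that $w_n\to1$, and let $\widetilde B$ be any estimator. W.h.p. there are $B\in\{B^*,-B^*\}$, a permutation with at most $n/2$ mismatches, and noise with $\frac\sigma n\sum_i\|\epsilon_i\|=o(\|B^*\|_F)$, such that $\|\widetilde B-B\|_F\ge\|B^*\|_F$ on the data generated by (1) with coefficients $B$.*

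### One-to-Many Matches

The gains above depend on $\theta$ being one-to-one. Let
$$\alpha_1:=\mathbf P\big(|g|>\sqrt{2\log(3/2)}\big)\approx0.368.$$

**Theorem 2.** *Suppose that $d=o(n)$. For every $B^*$, the estimator is stable over $\mathcal M$ at every $\alpha<\alpha_0$ and breaks down over $\mathcal M$ at every $\alpha>\alpha_1$. If $\operatorname{srank}(B^*)=o(\log n)$, then $\alpha^*(\mathcal M)=\alpha_0$.*

One-to-many matches are thus strictly worse than permutations throughout the regime of Theorem 1(b). The attack sends all mismatched rows to just two observations.

### Mismatches Fixed in Advance

**Theorem 3.** *Let $\theta$ be deterministic with $|S|/n\to\alpha\in(0,1)$.*

*(a) Suppose that $d=o(n)$ and $\max_j|\theta^{-1}(j)|=o(n)$. For every $B^*$, w.h.p. (3) holds if $\alpha<2-\sqrt2$, and (4) holds if $\alpha>2-\sqrt2$.*

*(b) Suppose that $\theta$ is a permutation, $d/n\to\delta\in(0,1)$ and $\operatorname{srank}(B^*)\to\infty$. Then the same conclusions hold with the threshold $2-\sqrt{2+2\delta}$.*

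The constant $2-\sqrt2$ has a simple origin. The error $z_{\theta(i)}-z_i$ has correlation $-1/\sqrt2$ with $z_i$. A mismatched pair therefore pulls with $1/\sqrt2$ times the force with which a correct pair resists. Comparison with Corollary 1 shows that for $r\gg\log n$, access to the data does not help an adversary who is restricted to permutations.

## 4 Conclusion

For the group lasso, worst-case permutations are as harmful as outliers when there are few responses, and no more harmful than random shuffling when there are many. Multiple responses therefore improve the first stage of the method of SBL as well as the second. Much of this improvement is lost under one-to-many matches.

Two values are not determined here. The first is the breakdown point over $\mathcal P$ in the window $\zeta_n\asymp1$, where our results give only the bounds $\alpha_0$ and $2-\sqrt2$. The second is the breakdown point over $\mathcal M$ for $\operatorname{srank}(B^*)\gtrsim\log n$, where they give the bounds $\alpha_0$ and $\alpha_1$. All statements are asymptotic and use the Gaussian design.

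## Appendix A. Proof of Lemma 1

For $\|X\|_2\le3\sqrt n$, the Cauchy–Schwarz inequality gives, for every index set $I$,
$$\sum_{i\in I}\|\Delta^\top x_i\|\le3\sqrt{n|I|}\,\|\Delta\|_F.\tag{8}$$

Let $\tau=m\sqrt n\lambda$. Minimizing (2) over $\Xi$ shows that $\widehat B$ minimizes $\sum_iH(y_i-B^\top x_i)$, where
$$H(v)=\min_\xi\Big\{\|\xi\|+\frac{\|v-\xi\|^2}{2\tau}\Big\}\in\big[\|v\|-\tau/2,\ \|v\|\big].$$
Set $L(\Delta)=\sum_i\|\phi_i-\Delta^\top x_i\|$ and $\widehat\Delta=\widehat B-B^*$. The triangle inequality yields
$$L(\widehat\Delta)\le\inf L+2n\nu.\tag{9}$$

(a) By convexity of the norm, $L(\Delta)\ge L(0)-\Gamma_\theta(\Delta)\ge L(0)+cn\|\Delta\|_F$. Now apply (9).

(b) If $\|\phi_i\|\ge a$, then $\|\phi_i-v\|\le\|\phi_i\|-\langle u_i,v\rangle+\|v\|^2/(2a)$. For the exceptional $i\in S$, the same bound holds with $2\|v\|$ as the last term. By (8), for $t>0$,
$$L(t\Delta)\le L(0)-\frac{tcn}2+\frac{9nt^2}{2a}.$$
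Taking $t=ca/18$ gives $\inf L\le L(0)-c^2an/72$. Moreover, $L(\widehat\Delta)\ge L(0)-3n\|\widehat\Delta\|_F$ by (8). The claim follows from (9). ∎

*Conventions for the remaining proofs.* We write $B=B^*$. By rotation invariance we may assume that $BB^\top=\operatorname{diag}(b_l^2)$. We put $g_i=\langle x_i,e_1\rangle$ and $v_1=B^\top e_1/b_1$. The event $\|X\|_2\le3\sqrt n$ holds w.h.p. and is used without further mention. By (8), any $o(n)$ rows contribute $o(n)\|\Delta\|_F$ to $\Gamma_\theta(\Delta)$. Finally, for fixed $t$ and $\beta$, the law of large numbers gives
$$\beta\sum_{|g_i|>t}|g_i|-\sum_{|g_i|\le t}|g_i|=n\sqrt{2/\pi}\,\big((1+\beta)e^{-t^2/2}-1\big)+o_P(n).\tag{10}$$

## Appendix B. Proof of Theorem 1

The proof uses Lemmas F.1–F.3 from Appendix F.

**(I) Stability for $\alpha<\alpha_0$.** For every $\theta\in\mathcal M$,
$$\Gamma_\theta(\Delta)\le\sum_{i\in S}\|\Delta^\top x_i\|-\sum_{i\notin S}\|\Delta^\top x_i\|.$$
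Stability follows from Lemma F.1(b) and Lemma 1(a).

**(II) Breakdown for $\alpha>\alpha_0$ when $\zeta_n\to0$.** Choose $0<t<\sqrt{2\log2}$ with $\mathbf P(|g|>t)<\alpha$. For $l\ge2$, set $\rho_l=\sqrt{(1-e^2\mu/b_l^2)_+}$, and let $q$ be the number of non-zero $\rho_l$. By (5) and $\mu\le D$,
$$\log n-\mathcal I(\rho)\ge q+\tfrac12\log(b_1^2/\mu)\ge q+\tfrac12\log(1/\zeta_n).$$
Since $\sum_l\rho_l^2\le q$, Lemma F.3 applies to the coordinates $2,\dots,d$. Under its coupling,
$$\mathbf E_\rho\sum_{l\ge2}b_l^2(x_l-x_l')^2\le2\sum_{l\ge2}b_l^2(1-\rho_l^2)\le2e^2\zeta_nb_1^2.$$
Hence the event $\{\sum_{l\ge2}b_l^2(x_l-x_l')^2\le\sqrt{\zeta_n}\,b_1^2\}$ has $\mathbf P_\rho$-probability tending to one.

Condition on $(g_i)$, which is independent of the other coordinates. The sets $\{i:g_i>t\}$ and $\{i:g_i<-t\}$ both have size $n\mathbf P(g>t)+o_P(n)$. By Lemma F.3, all but $o_P(n)$ of their elements can be matched across the two sets so that every pair satisfies the event above. Let $\theta$ swap the matched pairs.

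W.h.p. $|S|\le\alpha n$. Uniformly in $i\in S$, we have $\|\phi_i\|\ge2tb_1$ and $u_i=-\operatorname{sign}(g_i)v_1+o(1)$. For $\Delta=-e_1v_1^\top$, the quantity $\Gamma_\theta(\Delta)$ therefore equals (10) with $\beta=1$, up to $o_P(n)$. This is at least $cn$, and Lemma 1(b) applies.

For the rest of the proof, assume $\zeta_n\to\infty$ and rescale so that $\|B\|_F=1$. Then $b_1\to0$.

**(III) Breakdown for $\alpha>1/(1+w)$.** We first record two facts. For $t\in[0,1]$ and $\rho,\rho'\in[0,1)^d$,
$$\mathcal I(\sqrt t\,\rho)\le t\,\mathcal I(\rho),\qquad|F(\rho)-F(\rho')|\le3\sum_lb_l^2|\rho_l-\rho_l'|.\tag{11}$$
The first follows from convexity of $s\mapsto-\log(1-s)$. The second holds because $F\le1$ and the denominator in (6) is at least $2$.

Let $\rho$ be a maximizer in (7) multiplied by $(1-(\log n)^{-1/4})^{1/2}$. By (11), $F(\rho)\to w^2$ and $\log n-\mathcal I(\rho)\ge(\log n)^{3/4}$. Also $\sum_l\rho_l^2\le2\log n$, so Lemma F.3 applies with correlations $-\rho$. Put
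$$a^2=\sum_lb_l^2(1+\rho_l)^2,\qquad\Delta=-a^{-1}\operatorname{diag}(1+\rho_l)\,B.$$
Then $\|\Delta\|_F=1$ and $\|\Delta\|_2\le2b_1$. With $z=B^\top x$ and $z'=B^\top x'$,
$$\mathbf E_{-\rho}\langle\Delta^\top x,z'-z\rangle=a,\qquad\mathbf E_{-\rho}\|z'-z\|^2=2\sum_lb_l^2(1+\rho_l).$$
Both variances are $O(\sum_lb_l^4)=o(1)$. Thus, with $\mathbf P_{-\rho}$-probability tending to one,
$$\|z'-z\|\ge1\qquad\text{and}\qquad\frac{\langle\Delta^\top x,z'-z\rangle}{\|z'-z\|}=\sqrt{F(\rho)}+o(1)=w+o(1),$$
and the same holds with $x$ and $x'$ exchanged.

Apply Lemma F.3 to this event and two fixed disjoint sets of $\lfloor\alpha n/2\rfloor$ rows. Let $\theta$ swap the matched pairs. By Lemma F.2(b),
$$\Gamma_\theta(\Delta)=n\big(w\alpha-(1-\alpha)\big)+o_P(n).$$
Lemma 1(b) gives (4) with $\|B\|_F$ in place of $\|B\|_2$.

**(IV) Stability for $\alpha<1/(1+w)$.** We need two lemmas. The first says that few points have a close neighbor.

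**Lemma B.1.** *Let $\mathcal N=\{i:\|z_i-z_j\|^2\le D/2\text{ for some }j\ne i\}$. Then $\mathbf E|\mathcal N|\le ne^{-0.09\zeta_n}$.*

*Proof.* The Chernoff bound with parameter $1/(2\mu)$ gives
$$\mathbf P(\|z_i-z_j\|^2\le D/2)\le e^{D/(4\mu)}\prod_l(1+2b_l^2/\mu)^{-1/2}.$$
We have $\log(1+2s)\ge\log_+s+(\log2)\min\{s,1\}$. By (5), the right side is therefore at most $n^{-1}\exp\{-(\frac{\log2}2-\frac14)D/\mu\}$. Sum over $i$ and $j$, and use $D/\mu\ge\zeta_n$. ∎

The second lemma says that no choice of partners improves on (7). A *pairing* of size $p$ consists of tuples $I=(i_1<\dots<i_p)$ and $J=(j_1,\dots,j_p)$ with $2p$ distinct entries. For $p\geq d$, let $Q_I=X_I(X_I^\top X_I)^{-1/2}$, and define $Q_J$ likewise.

**Lemma B.2.** *Fix $\eta>0$. W.h.p., uniformly over all pairings of size at least $\eta n$,*
$$\|Q_I^\top(Q_J-Q_I)B\|_F\le(w+o(1))\,\|(Q_J-Q_I)B\|_F.$$

*Proof.* Let $R=Q_I^\top Q_J$ and $\rho_l=\|Re_l\|$. Then
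$$\|(Q_J-Q_I)B\|_F^2=2\sum_lb_l^2(1-R_{ll})\le2\sum_lb_l^2(1+\rho_l).$$
The component of $(Q_J-Q_I)B$ orthogonal to the range of $Q_I$ has squared norm $\sum_lb_l^2(1-\rho_l^2)$. By (6), the squared ratio of the two norms in the lemma is at most $F(\rho)$. It remains to show that $F(\rho)\le w_n^2+o(1)$.

Let $\varepsilon=(d/n)^{1/3}\to0$ and $q=\lceil\varepsilon^{-1}\log n\rceil$. Split $\{1,\dots,d\}$ into consecutive blocks $T_1,T_2,\dots$ of size $q$, the last one possibly shorter. Fix a pairing of size $p$ and a block $T$. Let $\Lambda$ be the determinant of the principal submatrix of $I_d-R^\top R$ indexed by $T$.

The frames $Q_I$ and $Q_J$ are independent and uniformly distributed. Hence $\Lambda$ is distributed as $\det(W^\top PW)/\det(W^\top W)$, where $W$ is a $p\times|T|$ standard Gaussian matrix and $P$ is a fixed orthogonal projection of rank $p-d$. This is Wilks' statistic. It has the law of a product of independent variables $\beta_l\sim\mathrm{Beta}(a_l,d/2)$ with $a_l=(p-d-l+1)/2$, $l\le|T|$ (Anderson, 2003, §8.4).

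Take $t=(1-\varepsilon)p/2$. For large $n$, we have $a_l-t\ge\varepsilon p/4\ge1$. The digamma function $\psi$ satisfies $\psi'(s)\le2/s$ for $s\ge1$, so
$$\log\mathbf E\beta_l^{-t}=\int_0^{d/2}\big(\psi(a_l+s)-\psi(a_l-t+s)\big)\,ds\le\frac{d\cdot t}{a_l-t}\le\frac{2d}\varepsilon.$$
By Markov's inequality, except with probability $n^{-p}e^{-2n}$,
$$-\log\Lambda\le\frac{p\log n+2n+2dq/\varepsilon}{t}=(2+o(1))\log n.$$
There are at most $2^nn^p$ pairings of size $p$. So w.h.p. this bound holds for all $p\ge\eta n$, all pairings and all blocks. Hadamard's inequality gives $\Lambda\le\prod_{l\in T}(1-\rho_l^2)$, and therefore
$$\sum_{l\in T}\rho_l^2\le-\sum_{l\in T}\log(1-\rho_l^2)\le(2+o(1))\log n\quad\text{for every block }T.$$

Let $\rho'$ equal $(1-o(1))\rho$ on $T_1$ and zero elsewhere. By (11), the factor can be chosen so that $\rho'$ is feasible in (7). Since the $b_l$ decrease,
$$\sum_{l>q}b_l^2\rho_l^2\le3\log n\sum_{j\ge2}\max_{l\in T_j}b_l^2\le\frac{3\log n}q\to0.$$
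By (11) and Cauchy–Schwarz, $F(\rho)\le F(\rho')+o(1)\le w_n^2+o(1)$. ∎

Now let $\theta\in\mathcal P$ with $|S|\le\alpha n$, and let $\|\Delta\|_F=1$. All estimates below hold w.h.p., uniformly in $\theta$ and $\Delta$.

*Step 1: the low-rank part of $\Delta$ contributes no pull.* Let $s=\lceil\sqrt{\zeta_n}\rceil$. Let $P$ project onto the span of the leading $s$ right singular vectors of $\Delta$, or onto its row space if its rank is smaller. Put $\Delta'=\Delta(I_m-P)$ and $a=\|\Delta'\|_F\le 1$. Then $\|\Delta'\|_2\le s^{-1/2}\to0$.

Because $\theta$ is one-to-one,
$$\sum_i\|P\phi_i\|^2\le4\|XBP\|_F^2\le36\,nsb_1^2.$$
Outside $\mathcal N$, every $i\in S$ has $\|\phi_i\|^2>D/2$. Lemma B.1 then gives
$$\sum_{i\in S}\|Pu_i\|^2\le|\mathcal N|+\frac{72ns}{\zeta_n}=o(n).$$
By Cauchy–Schwarz,
$$\sum_{i\in S}\langle\Delta^\top x_i,u_i\rangle=\sum_{i\in S}\langle\Delta'^\top x_i,u_i\rangle+o(n).\tag{12}$$

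*Step 2: the remaining pull is at most $wa$ per row.* We claim that for every fixed $\eta\in(0,1)$,
$$\sum_{i\in S}\langle\Delta'^\top x_i,u_i\rangle\le wa|S|+9\sqrt\eta\,n+o(n).\tag{13}$$
For $w=1$, this follows from Lemma F.2(b).

Let $w<1$. The choice $\rho_l^2=(1-\mu/b_l^2)_+$ is feasible in (7) and shows that $1-w_n^2\le D/2$. By Lemma B.1, there is thus a constant $a_0>0$ such that $\|\phi_i\|\ge a_0$ for all but $o(n)$ indices $i\in S$. All but $o(n)$ rows satisfy $\|z_i\|\le2$, and $\theta$ is one-to-one. Hence $\|\phi_i\|\le4$ for all but $o(n)$ indices. Discard the exceptions.

Cover $[a_0,4]$ by a constant number $K$ of intervals of the form $[t,(1+\eta)t]$. Group the remaining $i\in S$ according to the interval containing $\|\phi_i\|$. The edges $(i,\theta(i))$ lie on disjoint cycles, so each group splits into three pairings $(I,J)$ with $J=\theta(I)$. Discard the pairings of size below $\eta n/K$. They contain at most $3\eta n$ rows and contribute at most $3\sqrt{3\eta}\,n$ by (8).

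Consider a remaining pairing of size $p$, and let $\bar t=p^{-1/2}\|(X_J-X_I)B\|_F\in[a_0,4]$. For $i\in I$, we have $\|u_i-\phi_i/\bar t\|\le\eta$. Both $\Delta'$ and $B$ have vanishing spectral norm. By Lemma F.2(a), $\bar t=\|(Q_J-Q_I)B\|_F+o(1)$ and
$$\sum_{i\in I}\langle\Delta'^\top x_i,\phi_i\rangle=\langle X_I\Delta',(X_J-X_I)B\rangle=p\,\langle\Delta',Q_I^\top(Q_J-Q_I)B\rangle+o(n).$$
By Cauchy–Schwarz and Lemma B.2, this is at most $paw\bar t+o(n)$. Divide by $\bar t$ and sum over the at most $3K$ pairings. Replacing $\phi_i/\bar t$ by $u_i$ costs at most $3\eta n$ in total. This proves (13).

*Step 3: comparison with the resistance.* Let $A=\sum_{i\notin S}\|\Delta^\top x_i\|$. Since $\|\Delta^\top x_i\|\ge\|\Delta'^\top x_i\|$, Lemma F.2(b) gives $A\ge(1-\alpha)na-o(n)$. Together with (12) and (13), this yields
$$\Gamma_\theta(\Delta)\le-\Big(1-\frac{w\alpha}{1-\alpha}\Big)A+9\sqrt\eta\,n+o(n).$$
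The bracket is positive, and $A\ge cn$ by Lemma F.1(a), with $c$ independent of $\eta$. For small $\eta$, Lemma 1(a) applies. ∎

## Appendix C. Proofs of Corollary 1 and Proposition 1

For a flat spectrum, (5) gives $\mu=b_1^2n^{-2/r}$ and $\zeta_n=rn^{-2/r}$. This is increasing in $r$. It tends to $0$ in the first range of Corollary 1 and to $\infty$ in the second.

Put $\bar\rho=\sqrt{1-n^{-2/r}}$, and let $\rho$ be feasible in (7). By the AM–GM inequality, $r^{-1}\sum_{l\le r}(1-\rho_l^2)\ge1-\bar\rho^2$. Consequently, $r^{-1}\sum_{l\le r}\rho_l\le\bar\rho$. By (6),
$$F(\rho)\le1-\frac{1-\bar\rho^2}{2(1+\bar\rho)}=\frac{1+\bar\rho}2,$$
with equality for $\rho_1=\dots=\rho_r=\bar\rho$. The corollary now follows from Theorem 1. ∎

For Proposition 1, let $\|B\|_F=1$ and take $\rho$ as in part (III) of Appendix B. By (6),
$$\mathbf E_{-\rho}\|z+z'\|^2=2\sum_lb_l^2(1-\rho_l)\le8(1-F(\rho))\to0.$$
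Split the rows into two halves. Applying Lemma F.3 within each half gives permutations $\theta_1$ and $\theta_2$, each moving at most $n/2$ rows and only rows of its own half. They satisfy $\|z_{\theta_j(i)}+z_i\|=o(1)$ for all but $o_P(n)$ rows $i$ of half $j$.

Let $y_i=-z_i$ on the first half and $y_i=z_i$ on the second. These data satisfy (1) both for $(B,\theta_1)$ and for $(-B,\theta_2)$. In both cases the average noise norm is $o_P(1)$, where (8) handles the unmatched rows. Any estimate is at distance at least $1$ from one of $\pm B$. ∎

## Appendix D. Proof of Theorem 2

Stability was shown in part (I) of Appendix B. For breakdown, fix $t>0$ with $\mathbf P(|g|>t)<\alpha$. Given two indices $j_+$ and $j_-$, define $\theta$ as follows. For $i\notin\{j_+,j_-\}$, set $\theta(i)=j_+$ if $g_i>t$ and $\theta(i)=j_-$ if $g_i<-t$. All other indices are fixed. W.h.p. $|S|\le\alpha n$.

*Case 1: $\operatorname{srank}(B)=o(\log n)$.* Rescale so that $b_1=1$, and let $j_\pm$ maximize $\pm g_i$. W.h.p. $|g_{j_\pm}|\ge\sqrt{\log n}$. The other coordinates are independent of $(g_i)$, so the components of $z_{j_\pm}$ orthogonal to $v_1$ have norm $o_P(\sqrt{\log n})$. By Markov's inequality, all but $o_P(n)$ rows have $\|z_i\|=o(\sqrt{\log n})$.

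For those rows in $S$, we have $u_i=\operatorname{sign}(g_i)v_1+o(1)$ and $\|\phi_i\|\ge1$. Thus $\Gamma_\theta(e_1v_1^\top)$ equals (10) with $\beta=1$, up to $o_P(n)$. If $\alpha>\alpha_0$, we may take $t<\sqrt{2\log2}$, and Lemma 1(b) applies.

*Case 2: $\operatorname{srank}(B)\to\infty$.* Rescale so that $\|B\|_F=1$. Take $j_+=1$, $j_-=2$ and $v=(z_1-z_2)/\|z_1-z_2\|$. For $i\ge3$, the Gram matrix of $(z_1,z_2,z_i)$ tends to the identity in probability.

Hence $\langle u_i,v\rangle=\frac12\operatorname{sign}(g_i)+o(1)$ and $\|\phi_i\|\ge1$ for all but $o_P(n)$ indices $i\in S$. Thus $\Gamma_\theta(e_1v^\top)$ equals (10) with $\beta=1/2$, up to $o_P(n)$. If $\alpha>\alpha_1$, we may take $t<\sqrt{2\log(3/2)}$, and Lemma 1(b) applies.

For general $B$ and $\alpha>\alpha_1$, use Case 1 for those $n$ with $\operatorname{srank}(B)\le\sqrt{\log n}$, and Case 2 for the others. ∎

## Appendix E. Proof of Theorem 3

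Let $k=|S|$, $h=n-k$ and $G=\sum_{i\in S}x_iu_i^\top$, so that
$$\Gamma_\theta(\Delta)=\langle\Delta,G\rangle-\sum_{i\notin S}\|\Delta^\top x_i\|.$$
Terms indexed by $i,i'\in S$ are independent unless $\{i,\theta(i)\}$ meets $\{i',\theta(i')\}$. This happens for $o(n^2)$ pairs. For fixed $\eta>0$, the number of $i\in S$ with $|g_{\theta(i)}-g_i|\le\eta$ therefore has mean at most $\eta n$ and variance $o(n^2)$. Since $\|\phi_i\|\ge b_1|g_{\theta(i)}-g_i|$, the second hypothesis of Lemma 1(b) holds w.h.p. with $a=\eta b_1$ for small $\eta$. It remains to control $\Gamma_\theta$.

**(a)** We first bound the variance of $G$. At most $3n$ ordered pairs satisfy $i=i'$, $\theta(i)=i'$ or $\theta(i')=i$, and each contributes at most $d$. If $i\neq i'$ and $\theta(i)=\theta(i')$, the two terms are conditionally independent given $x_{\theta(i)}$. By Bessel's inequality, such a pair contributes at most $\mathbf E\|\mathbf E[x_iu_i^\top\mid x_{\theta(i)}]\|_F^2\le1$. Hence $\|G-\mathbf EG\|_F=o_P(n)$.

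The vector $\xi=(x_{\theta(i)}-x_i)/\sqrt2$ is standard Gaussian. It satisfies $u_i=B^\top\xi/\|B^\top\xi\|$ and $\mathbf E[x_i\mid\xi]=-\xi/\sqrt2$. Thus
$$\langle\Delta,\mathbf EG\rangle\le\frac k{\sqrt2}\,\mathbf E\|\Delta^\top\xi\|,$$
with equality when $\Delta$ is a negative multiple of $B$. Recall that $\mathbf E\|\Delta^\top\xi\|\ge\sqrt{2/\pi}\,\|\Delta\|_F$. By Lemma F.1(c), uniformly in $\Delta$,
$$\Gamma_\theta(\Delta)\le n\Big(\frac\alpha{\sqrt2}-(1-\alpha)+o_P(1)\Big)\mathbf E\|\Delta^\top\xi\|.$$
For $\Delta=-B/\|B\|_F$, equality holds by the law of large numbers. The bracket changes sign at $\alpha=2-\sqrt2$, and Lemma 1 gives both assertions.

**(b)** We use a least squares dual certificate, in the spirit of Fuchs (2004). Rescale so that $\|B\|_F=1$, and note that $b_1\to0$. Let $\Pi$ be the $k\times k$ matrix of $\theta$ restricted to $S$, which has zero diagonal. Put
$$G_0=X_S^\top(\Pi-I_k)X_SB/\sqrt2.$$
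Since $\mathbf E(1-\|\phi_i\|/\sqrt2)^2\le2b_1^2$, we have $\|G-G_0\|_F=o_P(n)$. Moreover, $\|G_0\|_2=O(nb_1)=o(n)$.

Let $d'\le d$ with $d'/n\to\delta'<1-\alpha$. Let $G'$ consist of the first $d'$ rows of $G_0$, and $X'$ of the first $d'$ columns of $X_{S^c}$. These two matrices are independent.

For the columns $\xi_l$ of $X_S$, we have $\xi_l^\top(\Pi-I_k)\xi_l=-k$ and $\|(\Pi-I_k)\xi_l\|^2=2k$, up to errors of order $\sqrt n$ in $L^2$. Given $\xi_l$, the variables $\xi_j^\top(\Pi-I_k)\xi_l$, $j\ne l$, are independent centered Gaussians with variance $\|(\Pi-I_k)\xi_l\|^2$. Summing squares with weights $b_l^2/2$ gives
$$\|G'\|_F^2=kd'+\frac{k^2}2\sum_{l\le d'}b_l^2+o_P(n^2).$$

Set $\Delta'=(X'^\top X')^{-1}G'$ and $V=X'\Delta'$, and write $V_i$ for the rows of $V$. W.h.p. $\sigma_{\min}(X')\ge c\sqrt n$, so $\|\Delta'\|_F\le C$ and $\|V\|_2=o(\sqrt n)$. For a fixed vector $v$, the quantity $v^\top(X'^\top X')^{-1}v$ is distributed as $\|v\|^2/\chi^2_{h-d'+1}$. Applying this to the columns of $G'$ yields
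$$\bar v^2:=\frac{\|V\|_F^2}h=\frac{\alpha\delta'+\frac{\alpha^2}2\sum_{l\le d'}b_l^2}{(1-\alpha)(1-\alpha-\delta')}+o_P(1).\tag{14}$$
For $d'=d$, the limit in (14) is below one exactly when $\delta+\alpha^2/2<(1-\alpha)^2$, that is, when $\alpha<2-\sqrt{2+2\delta}$. It is above one under the reverse inequality.

*Below the threshold.* Here $\delta<1-\alpha$, and we take $d'=d$. The law of $V$ is invariant under left multiplication by orthogonal matrices. Given $V^\top V$, each $\|V_i\|^2$ therefore has mean $\bar v^2$ and variance at most $2\|V\|_2^2\|V\|_F^2/h^2=o_P(1)$. Hence $\sum_i(\|V_i\|-\bar v)^2=o_P(n)$. Since $G_0=X_{S^c}^\top V$, uniformly in $\Delta$,
$$\Gamma_\theta(\Delta)\le-(1-\bar v)\sum_{i\notin S}\|\Delta^\top x_i\|+o_P(n)\|\Delta\|_F.$$

Kashin's theorem (Kashin, 1977) states that if $d/h$ is bounded away from one, then w.h.p. all vectors $y$ in a uniformly random $d$-dimensional subspace of $\mathbb R^h$ satisfy $\|y\|_1\ge c\sqrt h\,\|y\|$. Together with the bound on $\sigma_{\min}(X')$ and (15) below, this gives $\sum_{i\notin S}\|\Delta^\top x_i\|\ge cn\|\Delta\|_F$. Lemma 1(a) applies.

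*Above the threshold.* If $\delta<1-\alpha$, take $d'=d$. Otherwise, choose $\delta'\in((1-\alpha)^2,1-\alpha)$. In both cases, (14) gives $\bar v\ge1+c$ w.h.p. Padding $\Delta'$ with zero rows, we obtain
$$\Gamma_\theta(\Delta')=\|V\|_F^2-\sum_i\|V_i\|+o_P(n)\ge h\bar v(\bar v-1)+o_P(n).$$
Since $\|\Delta'\|_F\le C$, Lemma 1(b) applies to $\Delta'/\|\Delta'\|_F$. ∎

## Appendix F. Auxiliary Results

Part (b) of the first lemma is known. It combines the theorem of Dwork et al. (2007) with the averaging argument of Foucart and Gribonval (2010) and Lai and Liu (2011). We include the short proof.

**Lemma F.1.** *Let $d=o(n)$ and $\xi\sim N(0,I_d)$. The following hold w.h.p. for all $\Delta$, with constants $c=c(\alpha)>0$.*

*(a) If $\alpha<1$, then $\sum_{i\notin S}\|\Delta^\top x_i\|\ge cn\|\Delta\|_F$ for all $S$ with $|S|\le\alpha n$.*

*(b) If $\alpha<\alpha_0$, then $\sum_{i\notin S}\|\Delta^\top x_i\|-\sum_{i\in S}\|\Delta^\top x_i\|\ge cn\|\Delta\|_F$ for all $S$ with $|S|\le\alpha n$.*

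*(c) For a deterministic set $I$, $\sum_{i\in I}\|\Delta^\top x_i\|\ge(|I|-o(n))\,\mathbf E\|\Delta^\top\xi\|$.*

*Proof.* For $\xi'\sim N(0,I_m)$, we have $\|\Delta^\top x\|=\sqrt{\pi/2}\,\mathbf E|\langle\Delta\xi',x\rangle|$. By Jensen's inequality, $\mathbf E\|\Delta\xi'\|=\mathbf E\|\Delta^\top\xi\|\ge\sqrt{2/\pi}\,\|\Delta\|_F$. Hence, for real weights $\omega_i$ and $M\ge0$,
$$\sum_i\omega_i|\langle v,x_i\rangle|\ge M\|v\|\ \ \forall v\quad\Longrightarrow\quad\sum_i\omega_i\|\Delta^\top x_i\|\ge M\sqrt{\tfrac\pi2}\,\mathbf E\|\Delta^\top\xi\|\ge M\|\Delta\|_F\ \ \forall\Delta.\tag{15}$$

It thus suffices to consider $a_i=|\langle v,x_i\rangle|$ with $\|v\|=1$. Let $f$ be a fixed Lipschitz function and $I$ a fixed set. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$\mathbf E\sup_{\|v\|=1}\Big|\sum_{i\in I}\big(f(a_i)-\mathbf Ef(|g|)\big)\Big|\le4\operatorname{Lip}(f)\sqrt{nd}=o(n).$$
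Taking $f$ to be the identity proves (c).

For (a), use $\sum_{i\notin S}a_i\ge\sum_i\min\{a_i,t\}-t\alpha n$, with $t$ so small that $\mathbf E\min\{|g|,t\}>t\alpha$.

For (b), take $t=\sqrt{2\log2}$ and use
$$\sum_{i\notin S}a_i-\sum_{i\in S}a_i\ge\sum_i\big(a_i-2(a_i-t)_+\big)-2t\alpha n.$$
The right side has mean $2t(\alpha_0-\alpha)n$. ∎

**Lemma F.2.** *Let $d=o(n)$ and $\eta_n\to0$. The following hold w.h.p., uniformly over all matrices $A$ with $d$ rows, $\|A\|_F\le1$ and $\|A\|_2\le\eta_n$.*

*(a) $\|(X_I-\sqrt p\,Q_I)A\|_F=o(\sqrt n)$, uniformly over all tuples $I$ of $p\ge d$ distinct indices.*

*(b) $\sum_{i=1}^n\big|\|A^\top x_i\|-\|A\|_F\big|=o(n)$.*

*Proof.* Reordering $I$ permutes the rows of $X_I$ and $Q_I$ in the same way, so it suffices to consider sets. For fixed $I$, all singular values of $X_I$ lie within $\sqrt d+2$ of $\sqrt p$ with probability at least $1-2e^{-2}>1/2$ (Davidson and Szarek, 2001, Theorem II.13). Consider the Euclidean distance from the vector of singular values to the cube defined by these constraints. It has median zero, and it is a $1$-Lipschitz function of $X_I$ by Mirsky's inequality. By Gaussian concentration, it exceeds $2\sqrt n$ with probability at most $e^{-2n}$.

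Take a union bound over the $2^n$ sets. W.h.p. every $X_I-\sqrt p\,Q_I$ is the sum of a matrix with spectral norm at most $\sqrt d+2$ and a matrix with Frobenius norm at most $2\sqrt n$. The norm in (a) is then at most $\sqrt d+2+2\eta_n\sqrt n$.

By (a), $\sum_{i\in I}(\|A^\top x_i\|^2-\|A\|_F^2)=o(n)$ for all $I$ with $|I|\ge n/2$. Taking complements extends this to all $I$. Hence $\sum_i\big|\|A^\top x_i\|^2-\|A\|_F^2\big|=o(n)$. Part (b) follows from $(s-t)^2\le|s^2-t^2|$ for $s,t\ge0$ and Cauchy–Schwarz. ∎

The last lemma combines the truncation used in soft covering arguments (see Cuff, 2013) with König's theorem. For $\rho\in(-1,1)^d$, let $\mathbf P_\rho$ be the law of $(x,x')$ under which the pairs $(x_l,x_l')$ are independent standard bivariate Gaussians with correlations $\rho_l$.

**Lemma F.3.** *Suppose that $s:=\log n-\mathcal I(\rho)\to\infty$ and $\sum_l\rho_l^2=o(s^2)$. Let $\mathcal A_n$ be events with $\mathbf P_\rho(\mathcal A_n)\to1$. Consider two independent $N(0,I_d)$ samples $(x_i)$ and $(x_j')$ of size $N\asymp n$. Then there is a matching of size $N-o_P(n)$ between them, all of whose pairs lie in $\mathcal A_n$.*

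*Proof.* Let $\ell$ be the density of $\mathbf P_\rho$ with respect to $\mathbf P_0$. Under $\mathbf P_\rho$,
$$\log\ell=\mathcal I(\rho)+\frac12\sum_l\rho_l(U_l^2-U_l'^2)$$
with independent standard Gaussians $U_l,U_l'$. This has variance $\sum_l\rho_l^2$. By Chebyshev's inequality, the event $\mathcal A'=\mathcal A_n\cap\{\ell\le ne^{-s/2}\}$ satisfies $\mathbf P_\rho(\mathcal A')\to1$.

Give the pair $(i,j)$ the weight $W_{ij}=N^{-1}(\ell\,\mathbb I_{\mathcal A'})(x_i,x_j')$. The total weight has mean $N\mathbf P_\rho(\mathcal A')=N-o(n)$. Let $W_v$ be the sum of the weights at a vertex $v$. Given the point at $v$, it has mean at most one and variance at most $(n/N)e^{-s/2}\to0$. Hence $\mathbf E(W_v-1)_+\to0$.

Every vertex cover $\mathcal C$ of the bipartite graph of pairs in $\mathcal A'$ satisfies
$$\sum_{i,j}W_{ij}\le\sum_{v\in\mathcal C}W_v\le|\mathcal C|+\sum_v(W_v-1)_+.$$
By König's theorem, a largest matching has expected size $N-o(n)$. Its size is at most $N$, so Markov's inequality completes the proof. ∎
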